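# The Effective Round Trip Time of Flows That Share One Rate on a Slowly Varying Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** When link capacity changes at random, feedback delay forces a tradeoff between queuing delay and utilization. Goyal, Alizadeh and Anderson quantified this tradeoff for flows with a common round trip time (RTT). We ask what replaces that RTT when the flows have different RTTs and all follow one rate advertised by the router. We use their multiplicative link model, with bounded mean-one factors of standard deviation $\sigma$, and let $\sigma\to0$ for a fixed set of flows. The answer is a number $\tau$ computed from the complex zeros of the generating polynomial of the RTTs. The flows can asymptotically match the bound for an RTT of one round if and only if $\tau=1$. For a fixed noise shape and weight on delay, the optimal cost over all causal common-rate protocols is $\sigma\sqrt\tau$ up to a factor $O(\sqrt{\log 2D})$, where $D$ is the largest RTT. We prove the sharp inequality that $\tau$ is at most the mean RTT of the faster half of the flows. We also show that shortening some RTTs can raise the optimal cost by an arbitrarily large factor.

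## 1 Introduction

A sender on a time-varying link acts on old information. If the capacity has fallen since the last report, a queue forms. If it has risen, some of it goes unused. Goyal, Alizadeh and Anderson [1] turned this into a performance bound for every causal protocol, and found a control law that attains the bound when variability is small. Their analysis covers any number of flows, provided all have the same RTT.

Flows at a real bottleneck have different RTTs. In a protocol such as RCP [2], the router nevertheless advertises one rate to all of them. A change in that rate returns to the link in pieces, first from the nearby senders and later from the distant ones. RCP handles this by scaling its gains with the average RTT.

Which RTT actually limits such a system? It could be the largest, since the router cannot correct the slow flows in time. It could be the smallest, since the fast flows might be steered to cancel the errors of the slow ones. The difficulty is that each correction also reaches the slow flows, comes back later as a new error, and must be corrected in turn.

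We answer this question for the link model and metrics of [1], allowing nonlinear and randomized protocols. The capacity changes in each round by an independent bounded factor with mean one and standard deviation $\sigma$. Except for Theorem 1(a), our performance results concern the limit $\sigma\to0$ with the flows held fixed.

### 1.1 Key Findings

Let a fraction $p_k$ of the flows have an RTT of $k$ rounds, for $1\le k\le D$, and let $P(z)=\sum_k p_kz^k$. Define the **effective RTT**

$$\tau=\sum_{a:\ P(a)=0,\ |a|<1}\frac{1-|a|^2}{|1-a|^2},\tag{1}$$

counting zeros with multiplicity. If every flow has RTT $D$, then $\tau=D$.

**When different RTTs cost nothing (§4).** The flows can asymptotically match the one-round bound of [1] exactly when $\tau=1$. This holds, for example, if half of them have RTT one, or if $p_1\ge p_2\ge\dots\ge p_D$. If $P(z)/z$ has no zero in the closed unit disk, a simple law attains the bound exactly for small $\sigma$.

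**What they cost otherwise (§5.1–5.2).** For a fixed noise shape and weight on delay, the optimal cost is $\sigma\sqrt\tau$ up to a factor $O(\sqrt{\log 2D})$. A closed-form refinement covers all weights, again up to logarithmic factors. No estimate in terms of $\tau$ alone can be accurate to a constant factor.

**The faster half bounds the effective RTT (§5.3).** The number $\tau$ is at most the mean RTT of the faster half of the flows. Equality holds exactly when one of the two halves has a single RTT.

**Shorter RTTs can hurt (§6).** Roughly halving the RTT of the slowest flows can multiply the optimal cost by an arbitrarily large factor.

## 2 Related Work

**Bounds for time-varying links:** Our model, metrics and benchmark come from [1], which treats the case $P(z)=z$. Its lower bound considers each round separately. The obstruction we study couples many rounds and needs a different argument.

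**Congestion control with different delays:** Much work designs controllers that remain stable under heterogeneous RTTs [3, 4, 5]. Altman, Başar and Srikant [6] optimize a quadratic cost with random capacity and a separate rate for each source. Laberteaux, Rohrs and Antsaklis [7] model sources that follow one explicit rate as a finite impulse response filter, which may have no stable causal inverse. We take that viewpoint from them. Sandberg et al. [8] study the limits that delay places on linearized congestion control loops. To our knowledge, these works do not bound the delay and underutilization of all protocols for a queue that can empty.

**Tracking limits in control theory:** The sum in (1) is classical. It is the least squared error with which a linear loop around the plant $P$ can track a step [9, 10]. The integral formula in Lemma 5 is a version of Bode's complementary sensitivity integral [11], and the kernels in Lemma 3 are standard [12]. Quadratic limits do not by themselves bound our cost. A nonlinear protocol can concentrate its errors in rare events, and the queue both absorbs and accumulates errors. Our contributions are bounds that account for these effects, and the sharp inequality for $\tau$.

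## 3 Preliminaries

**Model.** Time is measured in rounds. The capacity follows the multiplicative I.I.D. factors model of [1]:

$$\mu(t)=\mu(t-1)X_t,\qquad X_t=1+\sigma Z_t\qquad(t\ge1).$$

The $Z_t$ are independent copies of a variable $Z$ with mean 0 and variance 1. We assume that $Z$ has a density whose support is an interval inside $[-b,b]$, and that $\eta=b\sigma\le1/3$. Set $\mu(t)=\mu(0)>0$ for $t\le0$. If data arrives at total rate $s(t)$, the queue obeys

$$Q(t)=(Q(t-1)+s(t)-\mu(t))^+,\qquad Q(0)=0.$$

**Metrics.** As in [1], queuing delay and underutilization are

$$q(t)=\frac{Q(t)}{\mu(t)},\qquad U(t)=\frac{(\mu(t)-s(t)-Q(t-1))^+}{\mu(t)}.$$

They satisfy the flow balance

$$\mu(t)-s(t)=\mu(t)U(t)-Q(t)+Q(t-1).\tag{2}$$

Write $\operatorname{avg}x=\limsup_n\frac1n\sum_{t=1}^nx(t)$. For a weight $w>0$, the cost of a protocol is $J=\operatorname{avg}c$, where $c(t)=E[wq(t)+U(t)]$.

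**Algorithms.** Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$ and an independent random seed.

**Definition 1.** A *common-rate protocol* chooses an $\mathcal F_t$-measurable rate $R(t)\ge0$ in each round, with deterministic values for $t\le0$. The resulting arrival rate is

$$s(t)=\sum_{k=1}^Dp_kR(t-k).$$

This includes any system in which all senders apply the same deterministic algorithm to the same feedback without using their own RTTs. Let $J_P$ be the infimum of $J$ over common-rate protocols.

**The benchmark.** Theorem 1 of [1] implies that any $\mathcal F_{t-1}$-measurable choice of $s(t)$ costs at least

$$J_1=\min_C E\big[w(C/X_t-1)^++(1-C/X_t)^+\big].$$

Hence $J_P\ge J_1$. The minimizer lies in $[1-\eta,1+\eta]$. For $C$ in this range, Proposition 1 of [1] shows that the law

$$s^*(t)=C\mu(t-1)-Q^*(t-1)\tag{3}$$

is nonnegative, where $Q^*$ is its own queue. Its cost is the expectation above. We put $s^*(t)=C\mu(0)$ for $t\le0$.

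The convex function $\phi(y)=E[w(y-Z)^++(Z-y)^+]$ has a unique minimizer $y^*$, because the support of $Z$ is an interval. Substituting $C=1+\sigma y$ gives $J_1=\sigma\phi(y^*)+O(\sigma^2)$, with $\phi(y^*)>0$.

**Notation.** Let $\mathcal A$ be the set of functions analytic on a neighborhood of the closed unit disk. We identify $f\in\mathcal A$ with its Taylor coefficients $f_j$, which decay geometrically, and call $f$ real if they are real. Inner products and $\|f\|$ refer to $\ell^2$, and $\|f\|_\infty$ is the maximum on the unit circle. As a filter, $f(L)x(t)=\sum_jf_jx(t-j)$.

The letter $K$ denotes universal positive constants. Constants in $O(\sigma)$ and $O(\sigma^2)$ may depend on $P,Z,w$ and the design parameters in use, but not on time or the sample path.

We use two standard facts. First, if $x(t)\ge0$ and the weights $f_j\ge0$ decay geometrically, then $\operatorname{avg}_t\sum_jf_jx(t+j)\le(\sum_jf_j)\operatorname{avg}x$. Second, Hoeffding's maximal inequality [13] gives, for real square-summable $f$ and $x>0$,

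$$\Pr\Big(\sup_n\sum_{j\le n}f_jZ_j> x\Big)\le\exp\Big(-\frac{x^2}{2b^2\|f\|^2}\Big).\tag{4}$$

## 4 Is the One-Round Bound Achievable?

Since $P(0)=0$, we always have $\tau\ge1$. Equality means that $P(z)/z$ has no zero in the open unit disk.

**Theorem 1.** *Fix $P$, $Z$ and $w$ in the model of §3.*

*(a) Suppose $P(z)/z$ has no zero in the closed unit disk, and write $z/P(z)=\sum_j\alpha_jz^j$. Then $J_P=J_1$ whenever*

$$\sum_{j\ge0}|\alpha_j|\big((1-\eta)^{-j-2}-1\big)\le1.\tag{5}$$

*This condition holds for all sufficiently small $\sigma$.*

*(b) If $\tau=1$, then $J_P/J_1\to1$ as $\sigma\to0$.*

*(c) If $\tau>1$, then $\liminf_{\sigma\to0}J_P/J_1>1$.*

For example, if $(p_1,p_2)=(3/4,1/4)$, then (5) allows the capacity to change by 14% per round.

### 4.1 Optimal Control Law

The law for part (a) subtracts from (3) the traffic to which the slower flows are already committed:

$$R(t)=\frac1{p_1}\Big(C\mu(t)-Q(t)-\sum_{k\ge2}p_kR(t+1-k)\Big).\tag{6}$$

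*Proof of Theorem 1(a).* Take the optimal $C$ and set $R(t)=\sum_j\alpha_js^*(t+1-j)$. This rate is $\mathcal F_t$-measurable and gives $s=s^*$. It therefore satisfies (6) and costs $J_1$. It remains to show that $R\ge0$.

The ratio $s^*(v+1)/\mu(v)$ equals $C-(C/X_v-1)^+$ for $v\ge1$, and $C$ otherwise. It lies between $1-\eta(1+\eta)/(1-\eta)$ and $1+\eta$, and hence within $(1-\eta)^{-2}-1$ of 1. Each $1/X_v$ is within $(1-\eta)^{-1}-1$ of 1. Using $|\prod(1+x_i)-1|\le\prod(1+|x_i|)-1$, we get

$$\left|\frac{s^*(t+1-j)}{\mu(t)}-1\right|\le(1-\eta)^{-j-2}-1.$$

Since $\sum_j\alpha_j=1$, condition (5) gives $R(t)\ge0$. The left side of (5) tends to 0 with $\sigma$ by geometric decay. ∎

### 4.2 Following a Filtered Rate

When the flows cannot reproduce a reference rate $s^\circ$, they may be able to reproduce a filtered version of it. The available filters are governed by the Blaschke product

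$$B(z)=\prod_{a:\ P(a)=0,\ |a|<1}\frac{z-a}{1-\bar az}.$$

It is real and has modulus 1 on the unit circle. Also $B(1)=1$ and $B'(1)=\tau$.

We use two references. Each has a cost $J^\circ$ and a sequence $\zeta$ that describes its increments to first order.

1. The clairvoyant rate $s^\circ=\mu$, with $J^\circ=0$ and $\zeta_t=Z_t$.
2. The rate $s^\circ=s^*$ for $C=1+\sigma y^*$, with $J^\circ=J_1+O(\sigma^2)$ and $\zeta_t=Z_{t-1}-(y^*-Z_{t-1})^++(y^*-Z_{t-2})^+$.

To define $\zeta$ at all times, extend $(Z_t)$ to a two-sided I.I.D. sequence. For real $G\in\mathcal A$ and $u>0$, put $Y=G(L)\zeta$ and

$$M(G,u)=E\sup_{n\ge0}\,(Y_{-n}-Y_0-un).$$

**Lemma 1.** *Let $H=1-(1-z)^2G$. Suppose $H/B\in\mathcal A$ for reference 1, or $zH/B\in\mathcal A$ for reference 2. Then*

$$\limsup_{\sigma\to0}\frac{J_P-J^\circ}{\sigma}\le u+wM(G,u).$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 1(b).* Here $B(z)=z$. Apply Lemma 1 to reference 2 with $G=0$, and let $u\to0$. ∎

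### 4.3 Why Zeros Inside the Disk Hurt

Call $h\in\mathcal A$ a *test sequence* if

$$\sum_kp_kh_{i+k}=0\qquad\text{for all }i\ge0.$$

Put $\delta_j=h_{j+1}-h_j$ for $j\ge0$. A test sequence describes a weighted sum of future arrivals that no future decision can change. The corresponding sum of future capacities does change, and the difference must appear as queuing or underutilization.

**Lemma 2.** *Fix a test sequence $h$. For small $\sigma$, any common-rate protocol of finite cost $J$, and any $\mathcal F_{t-1}$-measurable $\theta\in[0,1]$,*

$$\Big|\sigma h(1)E\theta-E\Big[\theta Z_t\sum_{j\ge0}\big(h_jU(t+j)+\delta_jq(t+j)\big)\Big]\Big|\le\epsilon_t.$$

*Here $\epsilon_t$ does not depend on $\theta$, and $\operatorname{avg}\epsilon\le O(\sigma)J$ uniformly over protocols.*

*Proof.* The sums below converge absolutely in $L^1$ for small $\sigma$. Indeed, $R\ge0$, $s(v)\le\mu(v)(1+q(v))$, $Eq(v)$ grows at most linearly, and $\mu(v)\le\mu(0)(1+\eta)^v$.

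In $\sum_jh_js(t+j)$, the coefficient of $R(t+i)$ vanishes for every $i\ge0$. This sum is therefore $\mathcal F_{t-1}$-measurable. By (2),

$$\sum_jh_j\mu(t+j)-\sum_jh_js(t+j)=h_0Q(t-1)+\sum_j\mu(t+j)\big(h_jU(t+j)+\delta_jq(t+j)\big).$$

Multiply by $\theta Z_t/\mu(t-1)$ and take expectations. The $\mathcal F_{t-1}$-measurable terms vanish. Since $E[Z_t\mu(t+j)\mid\mathcal F_{t-1}]=\sigma\mu(t-1)$, the left side becomes $\sigma h(1)E\theta$. Replacing $\mu(t+j)/\mu(t-1)$ by 1 on the right causes an error of at most

$$\epsilon_t=b\sum_j\big((1+\eta)^{j+1}-1\big)\big(|h_j|+|\delta_j|/w\big)\,c(t+j).$$

Its average is at most $O(\sigma)J$. ∎

*Proof of Theorem 1(c).* Let $a$ be a zero of $P(z)/z$ with $|a|<1$. Then $h(z)=z/(1-az)$ is a test sequence, with

$$h_0=0,\qquad\delta_0=1,\qquad\operatorname{Re}h(1)>\tfrac12,\qquad\sum_j(|h_j|+|\delta_j|)\le\frac3{1-|a|}.$$

We need only consider protocols with $J\le2J_1$. Define the $\mathcal F_{v-1}$-measurable variable $y_v$ by $Q(v-1)+s(v)=(1+\sigma y_v)\mu(v-1)$. Then

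$$X_vU(v)=\sigma(Z_v-y_v)^+,\qquad X_vq(v)=\sigma(y_v-Z_v)^+.\tag{7}$$

Apply Lemma 2 with $\theta=1$. Replace $U(v)$ by $\sigma(Z_v-y^*)^+$, which changes it by at most $\eta U(v)+\sigma|y_v-y^*|$. Replace $q(v)$ by $\sigma(y^*-Z_v)^+$ in the same way. Now only the term $j=0$ is correlated with $Z_t$, and it contributes $\sigma E[Z(y^*-Z)^+]\le0$. Taking real parts and averaging gives

$$\frac12\le\frac{3b}{1-|a|}\operatorname{avg}_vE|y_v-y^*|+O(\sigma).$$

For small $\sigma$, this average is therefore at least $2\varepsilon$, where $\varepsilon=(1-|a|)/(16b)$.

By convexity and uniqueness of $y^*$, there is $\chi>0$ with $\phi(y)\ge\phi(y^*)+\chi(|y-y^*|-\varepsilon)$ for all $y$. Equation (7) now gives

$$(1+\eta)J\ge\sigma\operatorname{avg}_vE\phi(y_v)\ge\sigma(\phi(y^*)+\chi\varepsilon).$$

Since $J_1=\sigma\phi(y^*)+O(\sigma^2)$, the claim follows. ∎

## 5 A General Mix of RTTs

We now estimate the optimal cost for every $P$ and $w$. Put $r=1/(1+w)$ and

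$$V=\tau-2r\,\frac{1-B(r)}{1-r}+r^2\,\frac{1-B(r)^2}{1-r^2}.$$

This quantity is a squared norm. Define the following functions in $\mathcal A$:

$$k_x(z)=\frac{1-B(x)B(z)}{1-xz}\quad(0\le x\le1),\qquad g=k_1-rk_r.$$

**Lemma 3.** *For any real finite Blaschke product $B$ with $B(1)=1$, and $\tau=B'(1)$:*

*(i) $g$ is orthogonal to $B\mathcal A$, $\|k_1\|^2=\tau$, and $\|g\|^2=g(1)-rg(r)=V$;*

*(ii) $g+(1-z)g/w=k_1-\gamma B$, where $\gamma=rk_1(r)$;*

*(iii) $\big(\frac w{2+w}\big)^2\tau\le V\le\tau$.*

*Proof.* See Appendix B.1. ∎

In particular, $V$ and $\tau$ agree up to a constant when $w$ is fixed.

### 5.1 Performance Bound

**Theorem 2.** *In the model of §3, for every $P$, $Z$ and $w$,*

$$\liminf_{\sigma\to0}\frac{J_P}\sigma\ge\frac1{Kb}\sqrt{\frac V{\log\big(D(w+1/w)\big)}}.$$

We add up Lemma 2 over many rounds. Each round's cost is then multiplied by a random sum with typical size $\sqrt V$. A protocol could incur its cost only when these multipliers are unusually large. We rule this out by using $\theta$ to stop the sums before that happens.

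**Lemma 4.** *There are a real test sequence $h$, a number $\nu\ge\sqrt V/2$, and a positive integer $N$ with $\log(16N)\le K\log(D(w+1/w))$, such that*

$$h(1)=\nu^2,\qquad\|h\|\le\nu,\qquad\|\delta\|\le2w\nu,\qquad\sum_{j>N}\big(|h_j|+|\delta_j|/w\big)\le\nu.$$

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 2.* Take a protocol of finite cost $J$. Set $h_j=\delta_j=0$ for $j<0$, and fix $t_0\ge0$. For each $v\in(t_0,t_0+2N]$, consider the two martingales

$$\sum_{t_0<t\le n}h_{v-t}Z_t,\qquad\frac1{2w}\sum_{t_0<t\le n}\delta_{v-t}Z_t\qquad(t_0\le n\le t_0+N).$$

Let $\Theta=b\nu\sqrt{2\log(16N)}$. By (4), the probability that any of these $4N$ martingales ever leaves $[-\Theta,\Theta]$ is at most $1/2$.

Let $\theta_t$ indicate that none has left before time $t$. Then $\theta_t$ is $\mathcal F_{t-1}$-measurable and $E\theta_t\ge1/2$. Each increment has absolute value at most $b\nu\le\Theta$. Thus, for these $v$ and on every sample path,

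$$\Big|\sum_{t=t_0+1}^{t_0+N}\theta_tZ_th_{v-t}\Big|\le2\Theta,\qquad\Big|\sum_{t=t_0+1}^{t_0+N}\theta_tZ_t\delta_{v-t}\Big|\le4w\Theta.$$

Sum Lemma 2 over $t\in(t_0,t_0+N]$ with $\theta=\theta_t$, and group the terms by $v=t+j$. Terms with $v>t_0+2N$ have $j>N$. Hence

$$\frac{N\sigma\nu^2}2\le4\Theta\sum_{v=t_0+1}^{t_0+2N}c(v)+\sum_{t=t_0+1}^{t_0+N}\Big(\epsilon_t+b\sum_{j>N}\big(|h_j|+|\delta_j|/w\big)c(t+j)\Big).$$

Averaging over $t_0$ gives $\sigma\nu^2/2\le(8\Theta+b\nu+O(\sigma))J$, uniformly over protocols. Therefore

$$\liminf_{\sigma\to0}\frac{J_P}\sigma\ge\frac\nu{18b\sqrt{2\log(16N)}}.$$

The bounds on $\nu$ and $N$ complete the proof. ∎

### 5.2 Is the Performance Bound Achievable?

It is, up to a logarithmic factor. Let $F(k)=p_1+\dots+p_k$ and

$$m=\min_{k:\ F(k)>1/2}\frac k{2F(k)-1}.$$

Taking $k=D$ shows that $m\le D$. For $|z|\le1$, the triangle inequality gives $|P(z)|\ge2F(k)-1-k|1-z|$. Thus every zero $a$ of $P$ in the closed disk satisfies

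$$|1-a|\ge1/m\ge1/D.\tag{8}$$

**Theorem 3.** *In the model of §3, for every $P$, $Z$ and $w$,*

$$\limsup_{\sigma\to0}\frac{J_P}\sigma\le Kb\sqrt{V\log\big(m(w+1/w)\big)}.$$

*Proof.* See Appendix C. ∎

The protocol in the proof advertises a linear filter of past capacities, reduced by a small safety margin. Theorems 2 and 3 therefore also show that nonlinearity and randomization gain at most a factor $Kb^2\log(D(w+1/w))$ in this limit.

Some logarithmic slack is unavoidable, because two sets of flows with the same effective RTT can have different costs.

**Proposition 1.** *Fix $Z$, let $w=1$, and let $k$ be even and sufficiently large. Both $P=z^k$ and $\hat P=(z+2z^{3k-2})/3$ have effective RTT $k$, but*

$$\liminf_{\sigma\to0}\frac{J_P}\sigma\ge\frac{\sqrt{k\log k}}{20},\qquad\limsup_{\sigma\to0}\frac{J_{\hat P}}\sigma\le3b+2\sqrt{3k}.$$

*Proof.* See Appendix D. ∎

### 5.3 How Large Is the Effective RTT?

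Sort the flows by RTT and divide them into two halves of equal weight, splitting the median class if necessary. Let $T_-$ and $T_+$ be the mean RTTs of the faster and slower halves.

**Theorem 4.** *For every $P$,*

$$\min\{k:p_k>0\}\le\tau\le T_-.$$

*The upper bound is an equality if and only if at least one half consists of a single RTT.*

The proof uses an expression for $\tau$ that does not require finding zeros.

**Lemma 5.** *For any real polynomial $P$ with $P(1)=1$, the sum in (1) equals $P'(1)+I(P)$, where*

$$I(P)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\log|P(e^{i\omega})|^2}{|1-e^{i\omega}|^2}\,d\omega.$$

*Proof.* See Appendix B.3. ∎

*Proof of Theorem 4.* The zeros at the origin give the lower bound.

Let $P_-$ and $P_+$ be the probability generating polynomials of the two halves, so that $P=(P_-+P_+)/2$. Define

$$\tilde P(z)=\frac{1+P_-(1/z)P_+(z)}2.$$

No RTT in the faster half exceeds an RTT in the slower half. Hence $P_-(1/z)P_+(z)$ is a polynomial with nonnegative coefficients summing to 1. Either it is identically 1, or its modulus is below 1 throughout the open disk. In both cases $\tilde P$ has no zero there. Lemma 5 gives

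$$I(\tilde P)=-\tilde P'(1)=-\frac{T_+-T_-}2.$$

On the unit circle,

$$4\big(|\tilde P|^2-|P|^2\big)=(1-|P_-|^2)(1-|P_+|^2)\ge0.$$

Thus $I(P)\le I(\tilde P)$, and

$$\tau=\frac{T_++T_-}2+I(P)\le T_-.$$

Equality holds exactly when the displayed product of trigonometric polynomials vanishes identically. This means that $|P_-|\equiv1$ or $|P_+|\equiv1$ on the circle, so that one of them is a monomial. ∎

## 6 Implications

The cost statements below are for fixed $Z$ and $w$, with $\sigma\to0$ taken first.

**The mean RTT can greatly overstate the limit:** Suppose a fraction $\beta>1/2$ of the flows have RTT at most $k$. Then $V\le\tau\le k$ and $m\le k/(2\beta-1)$. Theorem 3 gives

$$\limsup_{\sigma\to0}\frac{J_P}\sigma\le Kb\sqrt{k\log\frac{k(w+1/w)}{2\beta-1}},$$

whatever the RTTs of the remaining flows.

**One half is a sharp threshold for two classes:** Let a fraction $p$ have RTT 1 and the rest have RTT $d+1$, where $d\ge1$. The equality case of Theorem 4 gives

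$$\tau=1+(1-2p)^+d.\tag{9}$$

For $p\ge1/2$, the slow flows cost nothing asymptotically. For each fixed $p<1/2$, they raise the cost by a factor $d^{1/2+o(1)}$ as $d\to\infty$.

**A decreasing RTT histogram costs nothing asymptotically:** The Eneström–Kakeya theorem [14] states that a polynomial with positive, nonincreasing coefficients has no zero in the open unit disk. Hence $p_1\ge\dots\ge p_D>0$ implies $\tau=1$, even when $p_1$ is small.

**Moving senders closer can hurt:** Give fractions $4/9$, $3/9$ and $2/9$ of the flows the RTTs $1$, $d+1$ and $2d+1$. Both roots of $4+3x+2x^2$ have modulus $\sqrt2$, so law (6) attains $J_1$ exactly for small $\sigma$. Now shorten the last RTT to $d+1$. By (9), the effective RTT rises to $1+d/9$. By Theorem 2, the optimal cost rises by a factor $\Omega(\sqrt{d/\log d})$.

## 7 Discussion

**The role of the common rate.** Suppose $p_1>0$ and different classes may use different rates. Each class $k\ge2$ can send $p_k\mu(t-k)$, while the fastest class sends the remainder of $s^*(t)$. This remainder is $(p_1+O(\sigma))\mu(t)$, which is nonnegative for small $\sigma$. The ratio $J_P/J_1$ then measures exactly what is lost by giving all flows the same rate. Protocols that use each flow's own RTT, including window-based ones, are outside our lower bound.

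**Small variability.** How small $\sigma$ must be depends on the flows. Inverting $P$ can require large swings in the advertised rate, and that rate cannot be negative. We do not claim that $\tau$ predicts performance on strongly varying links, and we have not evaluated these laws on traces.

**Logarithmic factors.** Proposition 1 shows that the logarithm in Theorem 3 is needed. We do not know whether the one in Theorem 2 can be removed.

## 8 Conclusion

For flows that follow one advertised rate on a multiplicative link with small variability, the effective RTT (1) plays the role of the single RTT in [1]. It decides exactly whether the one-round bound is asymptotically attainable, and it gives the optimal cost up to logarithmic factors for each fixed weight on delay. It never exceeds the mean RTT of the faster half of the flows, yet it can increase when individual RTTs decrease.

## A Proof of Lemma 1

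**The protocol.** First suppose that $P$ has no zero on the unit circle. For references 1 and 2 respectively, set

$$R(t)=(1-u\sigma)\,(H/P)(L)\,\mu(t),\qquad R(t)=(1-u\sigma)\,(zH/P)(L)\,s^*(t+1).$$

Each filter lies in $\mathcal A$ and has coefficient sum 1. Thus $R(t)$ is $\mathcal F_t$-measurable and, as in §4.1, $R(t)/\mu(t)=1+O(\sigma)$. The protocol is therefore admissible for small $\sigma$. Its arrival rate is

$$s(t)=(1-u\sigma)\big(s^\circ(t)-A(t)+A(t-1)\big),\qquad A=G(L)(1-L)s^\circ.$$

For reference 2 and $t\ge2$, we have $s^*(t)=C\mu(t-1)-\sigma\mu(t-2)(y^*-Z_{t-1})^+$. Hence both references satisfy

$$s^\circ(t)-s^\circ(t-1)=\sigma\mu(t)(\zeta_t+O(\sigma))\qquad(t\ge3).$$

The increments are $O(\sigma)\mu(t)$ at all times. Geometric decay of $G$ gives $|A(t)|\le A_0\sigma\mu(t)$ for a constant $A_0$, and

$$A(t)=\sigma\mu(t)\big(Y_t+O(\sigma)+o_t(1)\big).$$

Here $o_t(1)$ is a start-up term that tends to zero uniformly as $t\to\infty$.

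**Queuing delay.** Let $Q^\circ$ be the reference queue. Unrolling the queue recursion gives $Q(t)=\max_{0\le n\le t}\sum_{0\le i<n}(s-\mu)(t-i)$. Therefore

$$Q(t)\le Q^\circ(t)+\max_{0\le n\le t}\Big[(1-u\sigma)\big(A(t-n)-A(t)\big)-u\sigma\sum_{0\le i<n}s^\circ(t-i)\Big].$$

Fix a positive integer $n_0\ge4A_0/u$. For small $\sigma$, we have $s^\circ(v)\ge\mu(v')/2$ whenever $|v-v'|\le n_0$. If $n\ge n_0$, the last sum is then at least $\frac{n_0}2\max\{\mu(t),\mu(t-n)\}$, so the bracket is nonpositive. Only $n<n_0$ matters. It follows that $q(t)=O(\sigma)$ on every path, and

$$Eq(t)\le Eq^\circ(t)+\sigma M(G,u)+O(\sigma^2)+o_t(1).$$

**Underutilization.** By (2) and $q=O(\sigma)$,

$$U(t)=1-s(t)/\mu(t)+q(t)-q(t-1)+O(\sigma^2).$$

The same identity holds for the reference. The queue terms telescope, and

$$\frac{s^\circ(t)-s(t)}{\mu(t)}=\sigma(u+Y_t-Y_{t-1})+O(\sigma^2)+o_t(1).$$

Average underutilization thus exceeds that of the reference by at most $\sigma u+O(\sigma^2)$. This proves the lemma in this case.

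**Zeros on the circle.** The function $M$ is subadditive in the pair $(G,u)$. For $x\ge0$ we have $\sum_{n\ge1}(x-un/2)^+\le x^2/u$. Hence

$$M(G,u)\le2\sum_{n\ge1}E(|Y_0|-un/2)^+\le\frac{2EY_0^2}u\le\frac{18\|G\|^2}u.\tag{10}$$

The last step holds because $\zeta$ is a sum of at most three centered I.I.D. sequences, each with variance at most 1.

For $0<\lambda<1$, define the real functions

$$\Phi_\lambda(z)=\prod_{a:\ P(a)=0,\ |a|=1}\frac{(z-a)(\lambda-a)}{(\lambda z-a)(1-a)},\qquad H_\lambda=H\,\Phi_\lambda\cdot\big(1+\Phi_\lambda'(1)(1-z)\big).$$

Then $H_\lambda(1)=1$ and $H_\lambda'(1)=0$, so $H_\lambda=1-(1-z)^2G_\lambda$ with $G_\lambda\in\mathcal A$. The required quotient, $H_\lambda/P$ or $zH_\lambda/P$, lies in $\mathcal A$. The preceding argument therefore applies to $H_\lambda$.

As $\lambda\uparrow1$, $\Phi_\lambda\to1$ uniformly on a complex neighborhood of 1. It also converges to 1 boundedly almost everywhere on the circle, where $|z-a|\le2|\lambda z-a|$. Hence $\|G_\lambda-G\|\to0$. Using margin $u+u'$, subadditivity and (10), we obtain the bound

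$$u+u'+wM(G,u)+18w\|G_\lambda-G\|^2/u'.$$

Let $\lambda\uparrow1$ and then $u'\downarrow0$. ∎

## B Proofs of the Analytic Lemmas

### B.1 Proof of Lemma 3

For $x<1$ and $f\in\mathcal A$, we have $\langle f,1/(1-xz)\rangle=f(x)$. Multiplication by $B$ preserves inner products. It follows that $k_x\perp B\mathcal A$, and that $\langle f,k_x\rangle=f(x)$ whenever $f\perp B\mathcal A$.

Since $B(x)B(1/x)=1$ near $x=1$, the function $k_x$ is $B(x)/x$ times the difference quotient of $B$ between $z$ and $1/x$. Thus $k_x\to k_1$ uniformly on the circle, and both facts extend to $x=1$. They give $\|k_1\|^2=k_1(1)=\tau$ and

$$\|g\|^2=g(1)-rg(r)=k_1(1)-2rk_1(r)+r^2k_r(r)=V.$$

This proves (i). For (ii), expand

$$(1-z)(1-rz)g=(1-r)(1-B)-r(1-B(r))(1-z)B,$$

and divide by $(1-r)(1-z)$.

For (iii), let $W=1/(1+(1-z)/w)$. Then $W\in\mathcal A$, and $w/(2+w)\le|W|\le1$ on the circle. By (ii), $Wk_1=g+\gamma WB$ and $g/W=k_1-\gamma B$. Both sums are orthogonal. The first gives $\|g\|\le\|k_1\|$, and the second gives $\|g/W\|\ge\|k_1\|$. ∎

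### B.2 Proof of Lemma 4

We first discard the zeros that are very close to the circle. Let

$$\kappa=\frac1{72D^3}\Big(\frac w{2+w}\Big)^2.$$

Factor $B=B^{(1)}B^{(2)}$, where $B^{(1)}$ contains the zeros with $|a|\le1-\kappa$. Superscripts will indicate which product is used. By (8) and Lemma 3(iii), $\tau^{(2)}\le2\kappa D^3\le V/36$. Direct expansion gives

$$g-g^{(1)}=B^{(1)}\big(k_1^{(2)}-B^{(1)}(r)\,rk_r^{(2)}\big).$$

Lemma 3 gives $\|k_1^{(2)}\|=\sqrt{\tau^{(2)}}$ and $\|rk_r^{(2)}\|\le\|k_1^{(2)}\|+\|g^{(2)}\|\le2\sqrt{\tau^{(2)}}$. Therefore $\|g-g^{(1)}\|\le\sqrt V/2$.

Put $f=g^{(1)}$ and $\nu=\|f\|$, so that $\nu\ge\sqrt V/2\ge\kappa$. Since $z^iP\in B^{(1)}\mathcal A$ for every $i\ge0$, Lemma 3(i) shows that $f$ is a test sequence. So is

$$h_j=(1-r)\sum_{i\ge0}r^if_{j+i}.$$

We have $h(1)=f(1)-rf(r)=\nu^2$ and $\|h\|\le\nu$. Also $\delta_j=(1-r)(h_{j+1}-f_j)$ and $1-r\le w$, so $\|\delta\|\le2w\nu$.

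On the circle $|z|=1+\kappa/2$, the quantities $|1-z|$, $|1-rz|$ and $|1-\bar az|$, for each retained zero $a$, are at least $\kappa/2$. Hence $|f(z)|\le(6/\kappa)^{D+2}$ there. Cauchy's estimate gives

$$|h_j|+|\delta_j|/w\le3(6/\kappa)^{D+2}(1+\kappa/2)^{-j}.$$

For $N=\lceil KD\kappa^{-1}\log(6/\kappa)\rceil$, the sum over $j>N$ is at most $\kappa\le\nu$. This $N$ satisfies the required logarithmic bound. ∎

### B.3 Proof of Lemma 5

The real polynomial $S=P/B$ has no zero in the open disk. It satisfies $S(1)=1$, $S'(1)=P'(1)-\tau$, and $|S|=|P|$ on the circle.

Suppose first that $S$ has no zero on the circle. Then $\log S=\sum_j\ell_jz^j\in\mathcal A$, with real coefficients summing to 0. On the circle,

$$\log|S|^2=-\sum_j\ell_j|1-z^j|^2.$$

The mean of $|1-z^j|^2/|1-z|^2$ over the circle is $j$. Hence $I(P)=-\sum_jj\ell_j=-S'(1)$, as required.

In general, apply this calculation to $S(\lambda z)/S(\lambda)$ and let $\lambda\uparrow1$. Near $\omega=0$, the numerators of the integrands are even, vanish at 0, and have uniformly bounded second derivatives. Elsewhere, the inequality $|z-a|\le2|\lambda z-a|$ bounds the integrands by a function with only logarithmic singularities. Dominated convergence applies. ∎

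## C Proof of Theorem 3

**The filter.** For $0<\xi<1$, let

$$H=B\cdot\Big(1+\gamma(1-z)+g(1)\frac{(1-\xi)(1-z)}{1-\xi z}\Big).$$

Lemma 3(ii) at $z=1$ gives $g(1)=\tau-\gamma$. Hence $H(1)=1$ and $H'(1)=0$, and Lemma 1 applies with reference 1. Writing $H=1-(1-z)^2G$, the same identity gives

$$(1-z)G=\tilde g+\frac{(1-z)g}w,\qquad\tilde g=g-g(1)B\,\frac{1-\xi}{1-\xi z}.$$

We have $\|\tilde g\|_\infty\le2\|g\|_\infty$. The last fraction has squared norm $(1-\xi)/(1+\xi)$, so we can choose $\xi$ with $\|\tilde g\|\le2\sqrt V$.

**A bound on $\|g\|_\infty$.** On the unit circle, $|k_1|\le4m$ wherever $|1-z|\ge1/(2m)$. On the remaining arc, (8) gives

$$|B'(z)|=\sum_{|a|<1}\frac{1-|a|^2}{|z-a|^2}\le4\tau.$$

Integrating along this arc gives $|k_1|\le2\pi\tau$. Theorem 4, whose proof does not use this appendix, shows that $\tau\le T_-\le m$. Since $\|rk_r\|_\infty\le2/w$, we obtain $\|g\|_\infty\le7m+2/w$.

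Put $\Gamma=\|g\|_\infty/\sqrt V+1/w$. By Lemma 3,

$$1+1/w\le\Gamma\le(7m+2/w)(1+2/w)+1/w.\tag{11}$$

**The queue.** The variable $Y_0-Y_{-n}$ is a linear combination of the $Z_t$ with coefficient sequence

$$\frac{1-z^n}{1-z}\,\tilde g+\frac{(1-z^n)g}w.$$

The first term has norm at most $\min\{n\|\tilde g\|,\sqrt n\,\|\tilde g\|_\infty\}$, and the second at most $2\sqrt V/w$. By (4), for $x>0$,

$$\Pr(Y_{-n}-Y_0>x)\le e^{-x^2/(2v_n^2)},\qquad v_n=2b\sqrt V\min\{n+1/w,\ \Gamma\sqrt n\}.$$

Choose $\ell=2\sqrt{\log((1+w)\Gamma^5)}\ge1$ and $u=2b\ell\sqrt V$. For $x_n=u(n+1/w)$, we have $x_n\ge v_n$ and $x_n^2/v_n^2\ge(\ell^2+n/\Gamma^2)/2$. Integrating the tail gives

$$E(Y_{-n}-Y_0-x_n)^+\le\frac{v_n^2}{x_n}e^{-x_n^2/(2v_n^2)}\le2b\sqrt V\,\Gamma n\,e^{-\ell^2/4}e^{-n/(4\Gamma^2)}.$$

Using $\sum_{n\ge1}ne^{-nx}\le x^{-2}$, we conclude that

$$M(G,u)\le\frac uw+\sum_{n\ge1}E(Y_{-n}-Y_0-x_n)^+\le\frac uw+\frac{32b\sqrt V}{1+w}.$$

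Lemma 1 now bounds $\limsup J_P/\sigma$ by $(4\ell+32)b\sqrt V$. By (11), $\ell^2\le K\log(m(w+1/w))$. ∎

## D Proof of Proposition 1

The effective RTTs follow from (1) and (9).

**One class.** Write $k=2n$. All arrivals in rounds $v\in(t+n,t+2n]$ are $\mathcal F_t$-measurable. Sum (2) over these rounds and divide by $\sigma\mu(t)$. This gives

$$S-y+O(\sigma)=\frac{\sum_v\mu(v)U(v)+Q(t+n)-Q(t+2n)}{\sigma\mu(t)},$$

where $y$ is $\mathcal F_t$-measurable and $S=\sum_{i=1}^{2n}\min\{n,2n+1-i\}Z_{t+i}$ is independent of $\mathcal F_t$. Bound the positive and negative parts separately and average over $t$. We obtain

$$2\liminf_{\sigma\to0}\frac{J_P}\sigma\ge\inf_{y\in\mathbb R}E\Big[(y-S)^++\frac{(S-y)^+}n\Big].$$

Let $l=\lfloor\frac12\log n\rfloor$, and choose $l$ disjoint blocks of length $\lfloor n/l\rfloor$ among the first $n$ indices. For large $n$, the central limit theorem shows that the $Z$'s in each block sum to at most $-\frac12\sqrt{n/l}$ with probability at least $1/4$. It also shows that the remaining part of $S$ is nonpositive with probability at least $1/4$. With $x=\frac14n\sqrt{nl}$, independence gives

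$$\Pr(S\le-2x)\ge4^{-l-1}\ge1/n.$$

If $y\ge-x$, then $E(y-S)^+\ge x/n$. If $y<-x$, then $E(S-y)^+/n\ge x/n$. Hence $\liminf J_P/\sigma\ge\frac18\sqrt{nl}$, which exceeds $\frac1{20}\sqrt{k\log k}$ for large $k$.

**Two classes.** Let $d=3k-3$. Set $R(t)=\mu(0)$ for $t<0$, and

$$R(t)=\min\{\mu(t),\ 3(1-\eta)\mu(t)-2R(t-d)\}\qquad(t\ge0).$$

Then $s(t+1)\le(1-\eta)\mu(t)\le\mu(t+1)$, so the queue stays empty and $U=1-s/\mu$. Since $R\le\mu$ at all times,

$$0\le1-\frac{R(t)}{\mu(t)}\le3\eta+2\Big|\frac{\mu(t-d)}{\mu(t)}-1\Big|.$$

Thus $R\ge0$ for small $\sigma$, and the right side has mean at most $\sigma(3b+2\sqrt d)+O(\sigma^2)$. Finally, $E[1/X_t]\ge1$ implies $E[R(t-j)/\mu(t)]\ge E[R(t-j)/\mu(t-j)]$. The same bound therefore holds for $EU(t)$. ∎
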